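# Sharp Regret Bounds for Adaptive Experiments with Exogenous Nonstationary Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive experiments that select one of $k$ arms for a population while an arbitrary sequence of contexts shifts the rewards. Qin and Russo bounded the regret of deconfounded Thompson sampling (DTS) by $\sqrt{2\iota k\log k/P}$. Here $P$ is the attainable precision, and $\iota\ge 9$ depends on the dimension, the horizon and the signal-to-noise ratio $\rho$. We give a tuning-free variant whose post-experiment regret is $O(\sqrt{(1+\rho)k/P})$ under any delay, and we show that no algorithm has a better worst-case rate. When $\rho\log k$ is bounded, the variant attains this rate in every period of the experiment. For DTS itself we replace $\iota$ by $(1+o(1))(1+\rho)/4$, which is exact as $k\to\infty$. We also extend the guarantee for DTS to non-Gaussian models and to policy learning, settling two questions of Qin and Russo. For non-Gaussian priors, no algorithm can avoid the factor $\sqrt{\log k}$.

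## 1 Introduction

Bandit algorithms lower the cost of an experiment by moving traffic toward arms that look good. This is risky when conditions change during the experiment.

Suppose a retailer compares many page layouts over one week and will then keep one of them. A layout that does poorly on Monday may be the best over the whole week. If it receives no traffic on Tuesday, its Tuesday performance can never be measured. The algorithm must therefore collect data whose value becomes clear only later, without spending much on poor layouts.

Qin and Russo [2022] formalized this problem and proved that deconfounded Thompson sampling (DTS) handles both demands. This paper determines how much their guarantee can be improved.

### 1.1 An overview of the paper

#### 1.1.1 The existing guarantee

Let $P_n$ be the precision with which an arm's population reward could be estimated if that arm were played in each of the first $n$ periods. Theorem 1 of Qin and Russo treats a linear Gaussian model with context dimension $d$, prior covariance $\Sigma_1$, noise variance $\sigma^2$, horizon $T$ and delay $L$. It bounds the regret of DTS by

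$$\sqrt{\frac{2\iota k\log k}{P_n}},\qquad \iota=\max\Big\{9,\ 1+\frac{8\lambda_{\max}(\Sigma_1)}{\sigma^2}\log\Big(dk\lambda_{\max}(\Sigma_1)\big[\lambda_{\max}(\Sigma_1^{-1})+T/\sigma^2\big]\Big)\Big\},\tag{1}$$

with $n=t-L$ in period $t$ and $n=T$ after the experiment. Their Section 7.2 conjectures an analogue beyond Gaussian models and leaves the extension to policy learning open. We know of no later improvement of (1).

#### 1.1.2 A new algorithm: tiered DTS

Tiered DTS assigns the arms to random tiers before the experiment starts. Higher tiers contain fewer arms, and each of their arms may be explored more often. If few arms are nearly optimal, coarse measurements suffice to choose among them. If many are, then one of them probably lies in a high tier and has been measured accurately.

#### 1.1.3 Theoretical analysis

Let $\rho$ bound the prior variance of a single mean reward, in units of $\sigma^2$.

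**Theorem (informal version of the main results).** *In the Gaussian model, for every context sequence and every delay, tiered DTS satisfies*

$$\mathbb E[\Delta_t]=O\left(\sqrt{\frac{(1+\rho\log k)\,k}{P_{t-L}}}\right),\qquad \mathbb E[\Delta_{\rm post}]=O\left(\sqrt{\frac{(1+\rho)\,k}{P_T}}\right),$$

*and the second rate is minimax optimal. As $k\to\infty$, the worst-case within-experiment regret of DTS is $(1+o(1))\sqrt{(1+\rho)k\log k/(2P_{t-L})}$.*

Theorem 3 treats DTS under arbitrary priors and finite policy classes. It assumes only a bound on the conditional second moments of rewards.

### 1.2 Connections to the literature

**Removing logarithmic factors.** Cumulative regret of order $\sqrt{kT}$ is attainable [Audibert and Bubeck, 2009], including by Thompson sampling [Bubeck and Liu, 2013; Lattimore and Szepesvári, 2019]. With i.i.d. rewards and immediate feedback, this gives simple regret of order $\sqrt{k/T}$. The conversion fails under nonstationarity. Without adaptivity, worst-case sample complexity carries a factor $\log k$ [Agarwal et al., 2017]. Our Theorem 1 avoids this factor for every Gaussian prior. Random subsets of arms at several scales appear in Katz-Samuels and Jamieson [2020]. Jin et al. [2023] mix Thompson sampling with greedy play.

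**Selection under nonstationarity.** Abbasi-Yadkori et al. [2018] and Maynard-Zhang et al. [2026] bound the gap-dependent probability of missing the best arm in hindsight. Our lower bounds borrow their idea of a late phase that decides which early measurements mattered.

**Delays and prior variance.** Wu and Wager [2022], Zhang et al. [2026] and Takeno and Iwazaki [2026] analyze delayed or batched Thompson sampling in stationary models. Zhu et al. [2026] show that prior variance contributes only an additive term to cumulative regret in stationary linear Gaussian bandits. In our setting, the multiplicative factor $\sqrt{1+\rho}$ is necessary.

**Proof techniques.** The use of inverse propensities to analyze DTS is due to Qin and Russo. Entropy bounds follow Russo and Van Roy [2016] and Russo and Zou [2020]. We also use the augmented estimator of Robins et al. [1994], an inequality of Delyon [2009], and the Hessian structure of a smoothed maximum, as in Abernethy et al. [2014].

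## 2 Formal problem formulation

**The experiment.** There are $k\ge2$ arms, and a parameter $\theta$ is drawn from a known prior. Contexts are exogenous, so we condition on them and fix $x_1,\dots,x_T\in\mathcal X$. Our algorithms do not know this sequence in advance.

The potential reward of arm $i$ in period $t$ is $R_{t,i}=r_\theta(i,x_t)+W_{t,i}$. Given $\theta$, the noise is centered and independent across periods. The decision-maker plays $I_t$ and later observes $R_t=R_{t,I_t}$.

Let $\mathcal F_0$ contain the algorithm's initial randomization, and let $\mathcal F_n$ be generated by $\mathcal F_0$ and $(I_\ell,R_\ell)_{\ell\le n}$. In period $t$, the first $n_t$ rewards are available. A delay of $L$ means $n_t=(t-L)^+$. Any deterministic nondecreasing schedule with $n_t<t$ is allowed, so batching is also covered. Our algorithms draw $I_t$ with a fresh seed from $\mathcal F_{n_t}$-measurable propensities $p_{t,i}$.

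**Regret.** Let $\Pi$ be a finite class of policies $\pi:\mathcal X\to[k]$. For a known population distribution $\mathcal D_{\rm pop}$, define

$$r_\theta(\pi)=\mathbb E_{x\sim\mathcal D_{\rm pop}}[r_\theta(\pi(x),x)],\qquad m_n(\pi)=\mathbb E[r_\theta(\pi)\mid\mathcal F_n].$$

We assume $r_\theta(\pi)$ is integrable. Let $\pi^*$ maximize $r_\theta$, with ties broken in a fixed order, and let $\mathbb H(\pi^*)\le\log|\Pi|$ be its entropy. An algorithm that plays $I_t=\pi_t(x_t)$ and deploys $\pi_{\rm post}$ has regrets

$$\Delta_t=r_\theta(\pi^*)-r_\theta(\pi_t),\qquad \Delta_{\rm post}=r_\theta(\pi^*)-r_\theta(\pi_{\rm post}).$$

Unless a policy class is mentioned, $\Pi=[k]$ consists of the constant policies and we write $I^*$ for $\pi^*$.

**The Gaussian model.** This is the model of Qin and Russo:

- $\mathcal X$ lies in the unit ball of $\mathbb R^d$, and $r_\theta(i,x)=\langle\theta^{(i)},x\rangle$.
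- $\theta\sim\mathcal N(\mu_1,\Sigma_1)$ with $\Sigma_1$ nonsingular.
- The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $\theta$.
- The mean $x_{\rm pop}$ of $\mathcal D_{\rm pop}$ is nonzero.

Let $\rho$ be any number such that $\operatorname{Var}(r_\theta(i,x))\le\rho\sigma^2$ for all $i$ and all $x\in\mathcal X$. The choice $\rho=\lambda_{\max}(\Sigma_1)/\sigma^2$ is always valid. The attainable precision

$$P_n=\min_{i\in[k]}\ \frac1{\operatorname{Var}\big(r_\theta(i)\mid R_{1,i},\dots,R_{n,i}\big)}$$

is nondecreasing in $n$ and is determined by $x_1,\dots,x_n$.

**Weights.** For deterministic weights $w=(w_{\ell,i})_{\ell\le n,\,i\in[k]}$, put

$$\|w\|^2=\sum_{\ell,i}w_{\ell,i}^2,\qquad b_w(\pi)=r_\theta(\pi)-\sum_{\ell\le n}w_{\ell,\pi(x_\ell)}\,r_\theta(\pi(x_\ell),x_\ell).$$

Weights are used only in the analysis. In the Gaussian model, the *regression weight* $w_{\ell,i}$ is the coefficient of $R_{\ell,i}$ in $\mathbb E[r_\theta(i)\mid R_{1,i},\dots,R_{n,i}]$. Computing the variance of the regression residual gives

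$$\operatorname{Var}(b_w(i))+\sigma^2\sum_{\ell\le n}w_{\ell,i}^2\le\frac1{P_n}\qquad\text{for every }i.\tag{2}$$

## 3 Deconfounded Thompson sampling and its tiered variant

Both algorithms deploy a maximizer of $m_T$.

**DTS** [Qin and Russo, 2022] draws $\pi_t$ from the law of $\pi^*$ given $\mathcal F_{n_t}$. Define $D_n=\mathbb E[r_\theta(\pi^*)-m_n(\pi^*)]$. Under DTS,

$$\mathbb E[\Delta_t]=D_{n_t},\qquad \mathbb E[\Delta_{\rm post}]\le D_T.\tag{3}$$

**Tiered DTS** is defined for arm selection in the Gaussian model.

1. Order the arms uniformly at random. If arm $i$ is in position $r$, its *height* $h_i$ is the largest element of $\{1,2,4,\dots\}$ with $h_i^3\le k/r$.
2. Let $\epsilon_n=11\sqrt{(1+\rho)k/P_n}$. Call arm $i$ a *contender* if it is nearly optimal and beats every higher arm:
$$E_{n,i}=\big\{r_\theta(i)\ge r_\theta(I^*)-\epsilon_n,\ \text{ and }\ r_\theta(i)>r_\theta(j)\text{ whenever }h_j>h_i\big\}.$$
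3. In period $t$, with $n=n_t$, explore arm $i$ with probability
$$q_{t,i}=\min\Big\{\frac{h_i^2}{2k},\ \frac{\mathbb P(E_{n,i}\mid\mathcal F_n)}{h_i}\Big\}.$$
With the remaining probability, play a maximizer of $m_n$.

Exactly $k_j=\lfloor k/8^j\rfloor$ arms have height at least $2^j$. Therefore

$$\sum_ih_i^2=k+\sum_{j\ge1}(4^j-4^{j-1})k_j\le\tfrac74k,\tag{4}$$

so the exploration probabilities sum to less than one.

## 4 Main results

### 4.1 Warmup: bandits without contexts

**Corollary 1.** *Suppose $d=1$ and $x_t=x_{\rm pop}=1$ for all $t$. The following hold for any delay.*

1. *In the Gaussian model, tiered DTS has $\mathbb E[\Delta_{\rm post}]\le22\sigma\sqrt{(1+\rho)k/T}$.*
2. *For any prior and rewards in $[0,1]$, DTS has $\mathbb E[\Delta_t]\le\sqrt{k\log k/(2n_t)}$ whenever $n_t\ge1$.*

The first bound holds even if no reward arrives before the experiment ends. The second is a per-period counterpart of the cumulative bound $\sqrt{kT\log k/2}$ of Russo and Van Roy [2016].

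### 4.2 General results in the Gaussian model

**Theorem 1 (Regret of tiered DTS).** *In the Gaussian model, for every context sequence and every $t\in[T]$, tiered DTS satisfies*

$$\mathbb E[\Delta_t]\le170\sqrt{\frac{(1+\rho\log(ek))\,k}{P_{n_t}}},\qquad \mathbb E[\Delta_{\rm post}]\le22\sqrt{\frac{(1+\rho)\,k}{P_T}}.$$

The next two theorems bound $D_n$. By (3), they control both regrets of DTS.

**Theorem 2 (Regret of DTS).** *In the Gaussian model, for every context sequence and every $n\le T$, DTS satisfies*

$$D_n\le\Big(1+\sqrt{(1+\rho)k}\Big)\sqrt{\frac{\mathbb H(I^*)}{2P_n}}.\tag{5}$$

*More generally, for any finite policy class and any weights $w$, with $\beta_w^2=\max_\pi\operatorname{Var}(b_w(\pi))$,*

$$D_n\le\Big(\beta_w+\sqrt{\beta_w^2+(1+\rho)\sigma^2\|w\|^2}\Big)\sqrt{\mathbb H(\pi^*)/2}.\tag{6}$$

### 4.3 General priors and noise

**Theorem 3 (Regret of DTS without Gaussian assumptions).** *Let the prior and the finite class $\Pi$ be arbitrary. Suppose $\mathbb E[R_{t,i}^2\mid\theta]\le\nu^2$ almost surely for all $t$ and $i$. For every $n\le T$ and all weights $w$, DTS satisfies*

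$$D_n\le\mathbb E\Big[\max_\pi b_w(\pi)-\min_\pi b_w(\pi)\Big]+\nu\|w\|\sqrt{2\,\mathbb H(\pi^*)}.$$

**Corollary 2.** *The following hold under DTS.*

1. *(Linear rewards.) Let $r_\theta(i,x)=\langle\theta^{(i)},x\rangle$ with $\|x\|\le1$ and $\|\theta^{(i)}\|\le B$. Let the noise have variance at most $\sigma^2$ given $\theta$. Put $\rho=B^2/\sigma^2$, and compute $P_n$ as in the Gaussian model with $\Sigma_1=B^2I$. Then*
$$D_n\le\sqrt{\big(4+2(1+\rho)k\log k\big)/P_n}.$$
2. *(Policy learning.) In the setting of Theorem 3, suppose each $x$ in the support of $\mathcal D_{\rm pop}$ occurs $n(x)\ge1$ times in the first $n$ periods, in any order. Then*
$$D_n\le\nu\sqrt{2k\,\mathbb H(\pi^*)/n_{\rm eff}},\qquad\text{where } n_{\rm eff}^{-1}=\sum_x\mathcal D_{\rm pop}(x)^2/n(x).$$

### 4.4 Discussion of the main results

**The rate.** Take $\rho=\lambda_{\max}(\Sigma_1)/\sigma^2$. The logarithm in (1) is at least $\log2$, so $\iota\ge3(1+\rho)$. Neither bound in Theorem 1 is therefore of larger order than (1). The post-experiment bound has no logarithm of $k$, $d$ or $T$. Within the experiment, $\log k$ multiplies only $\rho$, which is small when a single observation reveals little.

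**The constant.** Bound (5) replaces $\iota$ by at most $(1+\rho)(1+k^{-1/2})^2/4$. It improves (1) on every instance without changing the algorithm. For small $\rho$ and large $k$, the precision needed to certify a given regret falls by a factor of about 36. The constants in Theorem 1 are not optimized, and (5) is numerically smaller for practical values of $k$.

**The two open questions.** Corollary 2(1) is the conjectured non-Gaussian analogue of (1), and it permits heavy-tailed noise. Bound (6) and Theorem 3 give the extension to policy learning.

### 4.5 Analysis

Call $(X,G)$ a *sub-Gaussian pair* if $X$ is integrable, $G\ge0$, and

$$\mathbb E[\exp(\eta X-\eta^2G/2)\mid\mathcal F_0]\le1\qquad\text{for all }\eta\in\mathbb R.$$

The variable $G$ may be random. The next lemma is a variant of the selection bound of Russo and Zou [2020].

**Lemma 1.** *For finitely many sub-Gaussian pairs $(X_j,G_j)$ and any random index $J$ with $\mathbb E[G_J]<\infty$,*
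$$\mathbb E[X_J]\le\sqrt{2\,\mathbb H(J)\,\mathbb E[G_J]}.$$

*Proof.* Let $f(j)=\mathbb P(J=j)$. By Jensen's inequality,
$$\mathbb E\big[\eta X_J-\eta^2G_J/2+\log f(J)\big]\le\log\sum_jf(j)\,\mathbb E\big[e^{\eta X_j-\eta^2G_j/2}\big]\le0.$$
Optimize over $\eta>0$. ∎

**DTS explores the optimal policy.** Under DTS, $p_{\ell,i}=\mathbb P(\pi^*(x_\ell)=i\mid\mathcal F_{n_\ell})$. Hence $p_{\ell,\pi^*(x_\ell)}>0$ almost surely. Conditioning on $\mathcal F_{n_\ell}$, as in Proposition 2 of Qin and Russo, gives

$$\mathbb E\Big[\sum_{\ell\le n}\frac{w_{\ell,\pi^*(x_\ell)}^2}{p_{\ell,\pi^*(x_\ell)}}\Big]\le\|w\|^2.\tag{7}$$

**Estimation error is a conditionally Gaussian martingale.** The next proposition replaces the matrix concentration argument behind (1). In it, $U$ is the error of an inverse-propensity estimate of $r_\theta(\pi)$, and $M$ is the posterior mean of $U$. The variable $U^0$ omits the terms of $U$ that carry reward noise. Write $\mathbb E_\theta$ for expectation given $\theta$ and $\mathcal F_0$.

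**Proposition 1.** *Consider either algorithm in the Gaussian model. Fix $n$, $w$ and a policy $\pi$ with $p_{\ell,\pi(x_\ell)}>0$ almost surely for all $\ell\le n$. Put*
$$b=b_w(\pi)-\mathbb E[b_w(\pi)],\qquad Q=\sigma^2\sum_{\ell\le n}w_{\ell,\pi(x_\ell)}^2/p_{\ell,\pi(x_\ell)}.$$
*There are variables $U,U^0,\Gamma^0$ and $\mathcal F_n$-measurable variables $M,\Gamma$ such that:*

- *(a) $r_\theta(\pi)-m_n(\pi)=M-U$ and $\operatorname{Var}(r_\theta(\pi)\mid\mathcal F_n)\le\Gamma$.*
- *(b) $(M,\Gamma)$, $(2M-U,\Gamma)$ and $(U^0,\Gamma^0)$ are sub-Gaussian pairs.*
- *(c) $\mathbb E_\theta[\Gamma]\le\operatorname{Var}(b)+(1+\rho)\mathbb E_\theta[Q]$ and $\mathbb E_\theta[\Gamma^0]\le\operatorname{Var}(b)+\rho\,\mathbb E_\theta[Q]$.*
- *(d) $\mathbb E_\theta[U]=-b$ and $\mathbb E_\theta[(U-U^0)^2]\le\mathbb E_\theta[Q]$.*

Appendix A gives the proof. The variable $2M-U$ is the reflection of $U$ about its posterior mean, and it yields the sharp constant.

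*Proof of Theorem 2.* Discard policies with $\mathbb P(\pi^*=\pi)=0$. Every posterior is equivalent to the prior, so Proposition 1 applies to each remaining policy. Since $\pi^*$ is a function of $\theta$, parts (a) and (d) give

$$2D_n=\mathbb E[(2M-U)(\pi^*)]+\mathbb E[b(\pi^*)].$$

By (c) and (7), $\mathbb E[\Gamma(\pi^*)]\le\beta_w^2+(1+\rho)\sigma^2\|w\|^2$. Applying Lemma 1 to the pairs $(2M-U,\Gamma)$ and to the pairs $(b,\beta_w^2)$ proves (6).

For regression weights, (2) gives $\beta_w^2\le1/P_n$. Summing (2) over arms gives $\beta_w^2+(1+\rho)\sigma^2\|w\|^2\le(1+\rho)k/P_n$. This proves (5). ∎

**Tiers remove the entropy.** Appendix B proves Theorem 1 without Lemma 1. It compares the greedy arm with a smoothed near-optimal arm that favors high tiers. Gaussian integration by parts then bounds regret by the posterior variances of contenders, and each tier has at most seven contenders on average. The cap $h_i^2/(2k)$ controls the cost of exploration, because it stops exploration from concentrating on arms whose estimates happen to be large.

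## 5 Limits on further improvement

**Theorem 4 (Lower bounds).** *Let $\rho>0$, and let $k\ge32$ be a multiple of 4.*

*(a) There is a Gaussian instance with $L=1$ on which every algorithm has*
$$\mathbb E[\Delta_{\rm post}]\ge\tfrac1{80}\sqrt{(1+\rho)k/P_T}.$$

*(b) Suppose that on each Gaussian instance with these $k$ and $\rho$ and with $L=1$, some algorithm has $\mathbb E[\Delta_t]\le C\sqrt{(1+\rho)k/P_{t-1}}$ for all $t$ and $\mathbb E[\Delta_{\rm post}]\le C\sqrt{(1+\rho)k/P_T}$. Then, for a universal $c>0$,*
$$C\ge c\Big(\frac{\rho\log k}{1+\rho}\Big)^{1/6}.$$

*(c) As $k\to\infty$, there are Gaussian instances with $L=T/2$ and $P_{n_T}=P_T$ on which DTS has*
$$\mathbb E[\Delta_T]\ge(1-o(1))\sqrt{\frac{(1+\rho)k\log k}{2P_T}},\qquad \mathbb E[\Delta_{\rm post}]\ge(2-\sqrt2-o(1))\sqrt{\frac{(1+\rho)k\log k}{2P_T}}.$$

*(d) For every even $T\ge k\log k$, there is an instance of Corollary 2(2) with $\Pi=[k]$, $L=1$ and $n_{\rm eff}=T$ at time $T$ on which every algorithm has*
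$$\mathbb E[\Delta_{\rm post}]\ge\tfrac\nu8\sqrt{k\log k/T}.$$

Appendix D gives the proof. Part (a) matches the post-experiment bound of Theorem 1. For $\rho\le1$, part (b) and Theorem 1 show that both regrets can be free of logarithms simultaneously if and only if $\rho\log k$ stays bounded.

Part (c) shows that (5) has the exact leading constant, and that DTS itself does not satisfy Theorem 1. Part (d) shows that Theorem 3 has the optimal order for arm selection, and that Theorem 1 cannot extend to arbitrary priors.

## 6 Conclusion

### 6.1 Closing thoughts

In the model of Qin and Russo, the minimax post-experiment regret is of order $\sqrt{(1+\rho)k/P_T}$. DTS loses a factor of order $\sqrt{\log k}$ in the worst case. Random tiers recover that factor for Gaussian priors, and no algorithm recovers it for all priors. Like (1), all our bounds are Bayesian and assume a correctly specified prior.

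### 6.2 Extensions

**Large signal-to-noise ratios.** For fixed $\rho$, the best simultaneous constant $C$ in Theorem 4(b) lies between orders $(\log k)^{1/6}$ and $(\log k)^{1/2}$. We have not closed this gap.

**Tiers for policies.** Theorem 1 concerns arm selection. We do not know whether tiers can reduce the entropy factor in (6) for a general policy class.

## A Proof of Proposition 1

**Construction.** With $i=\pi(x_\ell)$, abbreviate

$$w_\ell=w_{\ell,i},\qquad \zeta_\ell=\frac{\mathbf 1(I_\ell=i)}{p_{\ell,i}},\qquad r_\ell=r_\theta(i,x_\ell),\qquad \hat r_\ell=\mathbb E[r_\ell\mid\mathcal F_{\ell-1}],\qquad W_\ell=W_{\ell,I_\ell}.$$

Given $\theta$ and $\mathcal F_{\ell-1}$, the variable $\zeta_\ell$ has mean $1$ and second moment $1/p_{\ell,i}$. For $\tau\in\{0,1\}$, define

$$U_0=-b,\qquad U_\ell=U_{\ell-1}+w_\ell\big[(\zeta_\ell-1)(r_\ell-\hat r_\ell)+\tau\zeta_\ell W_\ell\big].$$

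Since $\zeta_\ell W_\ell=\zeta_\ell(R_\ell-r_\ell)$, the variable $U_\ell$ is affine in $\theta$ with $\mathcal F_\ell$-measurable coefficients. Its law given $\mathcal F_\ell$ is therefore Gaussian, say $\mathcal N(M_\ell,v_\ell)$. Here $M_0=0$ and $v_0=\operatorname{Var}(b)$.

Given $\mathcal F_{\ell-1}$, the arm $I_\ell$ is independent of $\theta$. Hence, given $(\mathcal F_{\ell-1},I_\ell)$, the pair $(U_\ell,R_\ell)$ is jointly Gaussian, and $U_\ell$ has mean $M_{\ell-1}$ and variance

$$v_\ell^-=v_{\ell-1}+2w_\ell(\zeta_\ell-1)\operatorname{Cov}(U_{\ell-1},r_\ell\mid\mathcal F_{\ell-1})+w_\ell^2\big[(\zeta_\ell-1)^2\operatorname{Var}(r_\ell\mid\mathcal F_{\ell-1})+\tau\zeta_\ell^2\sigma^2\big].\tag{8}$$

By Gaussian conditioning on $R_\ell$, the variance $v_\ell$ is determined by $(\mathcal F_{\ell-1},I_\ell)$. Given these, $M_\ell-M_{\ell-1}\sim\mathcal N(0,v_\ell^--v_\ell)$. Set

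$$G=\sum_{\ell\le n}(v_\ell^--v_\ell)+v_n=\operatorname{Var}(b)+\sum_{\ell\le n}(v_\ell^--v_{\ell-1}).\tag{9}$$

Let $(U,M,\Gamma)=(U_n,M_n,G)$ for $\tau=1$, and let $(U^0,\Gamma^0)=(U_n,G)$ for $\tau=0$. Each $U_\ell$ is integrable, because $\zeta_\ell\ge0$ has conditional mean $1$.

**(a)** Substituting the definition of $b_w$ gives

$$U+r_\theta(\pi)=\mathbb E[b_w(\pi)]+\sum_{\ell\le n}w_\ell\big[\hat r_\ell+\zeta_\ell(R_\ell-\hat r_\ell)\big].$$

The right side is $\mathcal F_n$-measurable, so it equals $M+m_n(\pi)$. For the same reason, $\operatorname{Var}(r_\theta(\pi)\mid\mathcal F_n)=v_n\le\Gamma$.

**(b)** For $a\in\{-1,0,1\}$, write

$$M_n+a(U_n-M_n)=\sum_{\ell\le n}(M_\ell-M_{\ell-1})+a(U_n-M_n).$$

Each summand is conditionally a centered Gaussian. The conditional variances are $v_\ell^--v_\ell$ and $a^2v_n$, and they total at most $G$. Integrating the summands out from last to first shows that $(M_n+a(U_n-M_n),G)$ is a sub-Gaussian pair. The three claims are the cases $(\tau,a)=(1,0)$, $(1,-1)$ and $(0,1)$.

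**(c)** The posterior covariance of $\theta$ is at most $\Sigma_1$. The covariance in (8) is therefore bounded in absolute value by a constant times $1+\sum_{j<\ell}\zeta_j$. So the cross term in (8) is integrable, and it has mean zero given $\theta$ and $\mathcal F_{\ell-1}$.

Since $\operatorname{Var}(r_\ell\mid\mathcal F_{\ell-1})\le\rho\sigma^2$, the last term of (8) has conditional mean at most $(\rho+\tau)\sigma^2w_\ell^2/p_{\ell,i}$. Sum over $\ell$ using the second expression in (9).

**(d)** The increments of $U_\ell$ are centered given $\theta$ and $\mathcal F_{\ell-1}$, so $\mathbb E_\theta[U]=-b$. Under the same conditioning, $U-U^0=\sum_\ell w_\ell\zeta_\ell W_\ell$ is a sum of martingale differences with conditional second moments $\sigma^2w_\ell^2/p_{\ell,i}$. ∎

## B Proof of Theorem 1

Fix $n\le T$. Write $P=P_n$, $\epsilon=\epsilon_n$ and $E_i=E_{n,i}$. Let $Z_i=r_\theta(i)$ and $Z^*=\max_iZ_i$. Given $\mathcal F_n$, the vector $Z$ is $\mathcal N(m,S)$ with $S$ nonsingular. Put

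$$V=\frac{(1+\rho)k}P,\qquad V'=\frac{(1+\rho\log(ek))k}P.$$

Then $V\le V'$ and $\epsilon=11\sqrt V$.

Since $\{I^*=i\}\subset E_{n',i}$ for every $n'$, all propensities are positive. Apply Proposition 1 to each arm with the regression weights, and index the resulting variables by $i$.

We use two standard facts about a Lipschitz function $f$ of a nondegenerate $Z\sim\mathcal N(m,S)$:

- Stein's identity: $\mathbb E[(Z-m)f(Z)]=S\,\mathbb E[\nabla f(Z)]$.
- The Gaussian Poincaré inequality: $\operatorname{Var}f(Z)\le\mathbb E[\nabla f(Z)^\top S\,\nabla f(Z)]$.

### B.1 Contenders are few and well measured

**Lemma 2.** *The variable $\Lambda=\sum_i\mathbf 1(E_i)/h_i$ satisfies $\mathbb E[\Lambda]\le14$ and $\mathbb E[\Lambda^2]\le420$.*

*Proof.* Let $K_j$ count the arms of height $2^j$ that beat all higher arms. Then $\Lambda\le\sum_{j\ge0}2^{-j}K_j$.

There are $s=k_{j+1}$ higher arms and $a=k_j-s$ arms of height $2^j$. Since $s=\lfloor k_j/8\rfloor$, we have $a\le7(s+1)$. The $Z_i$ are almost surely distinct, and given $\theta$ the relative ranking of the arms in these $a+s$ positions is uniform. Thus

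$$\mathbb E[K_j]=\frac a{s+1}\le7,\qquad \mathbb E[K_j(K_j-1)]=\frac{2a(a-1)}{(s+1)(s+2)}\le98.$$

So $\mathbb E[K_j^2]\le105$. The triangle inequalities in $L^1$ and $L^2$ finish the proof. ∎

**Lemma 3.** *The following bounds hold:*

$$\sum_i\mathbb E[h_i\mathbf 1(E_i)\Gamma_i]\le30V,\tag{10}$$

$$\sum_i\mathbb E[\mathbf 1(E_i)(U_i-U_i^0)^2]\le30V,\tag{11}$$

$$\sum_i\mathbb E[h_i^{-1}\mathbf 1(E_i)\Gamma_i^0]\le(14+30\rho k)/P.\tag{12}$$

*Proof.* For $\ell\le n$ we have $E_i\subset E_{n_\ell,i}$, because precision is nondecreasing. Also,

$$\frac1{p_{\ell,i}}\le\frac1{q_{\ell,i}}\le\frac{2k}{h_i^2}+\frac{h_i}{\mathbb P(E_{n_\ell,i}\mid\mathcal F_{n_\ell})}.$$

It follows that

$$\mathbb E\big[\mathbf 1(E_i)/p_{\ell,i}\mid\mathcal F_0\big]\le a_i:=2kh_i^{-2}\,\mathbb P(E_i\mid\mathcal F_0)+h_i.$$

Hence $\mathbb E[\mathbf 1(E_i)Q_i\mid\mathcal F_0]\le a_i\sigma^2\sum_\ell w_{\ell,i}^2$. By Lemma 2 and (4),

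$$\mathbb E\Big[\sum_ih_ia_i\Big]\le28k+\tfrac74k\le30k.$$

The event $E_i$ is determined by $\theta$ and $\mathcal F_0$, and $a_i\ge1$. Proposition 1(c), Proposition 1(d) and (2) therefore give

$$\mathbb E[\mathbf 1(E_i)\Gamma_i\mid\mathcal F_0]\le\frac{(1+\rho)a_i}P,\qquad \mathbb E[\mathbf 1(E_i)(U_i-U_i^0)^2\mid\mathcal F_0]\le\frac{a_i}P,$$

$$\mathbb E[\mathbf 1(E_i)\Gamma_i^0\mid\mathcal F_0]\le\frac{\mathbb P(E_i\mid\mathcal F_0)+\rho a_i}P.$$

Multiply these by $h_i$, $1$ and $h_i^{-1}$ respectively. Then sum over $i$ and take expectations, using $h_i\ge1$ and $\mathbb E[\Lambda]\le14$. ∎

### B.2 The greedy arm

**Lemma 4.** $\mathbb E[Z^*-\max_im_i]\le22\sqrt V$.

*Proof.* Given the heights, draw $u_i$ uniformly from $(1/(2h_i),1/h_i)$, independently of each other and of everything else. Define

$$J=\arg\max_i(Z_i-\epsilon u_i),\qquad \Phi(z)=\mathbb E_u\big[\max_i(z_i-\epsilon u_i)\big].$$

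Then $\phi_i(z)=\partial_i\Phi(z)$ is the probability that $J=i$ when $Z=z$.

We have $Z_J\ge Z^*-\epsilon$. If $h_j>h_i$, then $u_j<u_i$, so $J=i$ forces $Z_i>Z_j$. Hence $\phi_i(Z)=0$ outside $E_i$.

The functions $\phi_i$ are Lipschitz, so the Hessian $A=\nabla^2\Phi$ exists almost everywhere. It is symmetric and its off-diagonal entries are nonpositive. Its rows sum to zero, because $\phi_i$ is unchanged by a common shift of all coordinates. Thus $2\operatorname{diag}(A)-A$ is diagonally dominant with nonnegative diagonal, and $A\preceq2\operatorname{diag}(A)$.

The density of $\epsilon u_i$ is at most $2h_i/\epsilon$, so $A_{ii}\le2h_i/\epsilon$. Since $\phi_i\ge0$, its derivative vanishes almost everywhere on its zero set. Therefore $A_{ii}(Z)\le(2h_i/\epsilon)\mathbf 1(E_i)$ almost surely.

By Stein's identity given $\mathcal F_n$,

$$\mathbb E[Z_J-m_J]=\sum_i\mathbb E[(Z_i-m_i)\phi_i(Z)]=\mathbb E[\operatorname{tr}(SA(Z))]\le\frac4\epsilon\sum_i\mathbb E[h_i\mathbf 1(E_i)S_{ii}]\le\frac{120V}\epsilon.$$

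The last step uses $S_{ii}\le\Gamma_i$ and (10). Since $m_J\le\max_im_i$, the quantity in the lemma is at most $\epsilon+120V/\epsilon\le22\sqrt V$. ∎

Taking $n=T$ proves the post-experiment bound.

### B.3 The cost of exploration

Now take $n=n_t$ and write $q_i=q_{t,i}$. Let $\bar Z=\mathbb E[Z^*\mid\mathcal F_n]$. Since $\bar Z\ge\max_im_i$, Lemma 4 gives

$$\mathbb E[\Delta_t]\le22\sqrt V+\sum_i\mathbb E[q_i(\bar Z-m_i)].$$

Put $\chi_i=q_i\mathbf 1(E_i)/\mathbb P(E_i\mid\mathcal F_n)$. Then

$$0\le\chi_i\le\mathbf 1(E_i)/h_i,\qquad \mathbb E[\chi_i\mid\mathcal F_n]=q_i,\qquad \sum_i\mathbb E[\chi_i]\le1.$$

By Proposition 1(a),

$$\sum_i\mathbb E[q_i(\bar Z-m_i)]=\sum_i\mathbb E\Big[\chi_i\Big((\bar Z-Z^*)+(Z^*-Z_i)+M_i+(U_i^0-U_i)+(-U_i^0)\Big)\Big].$$

Call the five contributions $T_1,\dots,T_5$.

*First term.* The Poincaré inequality gives $\mathbb E[(\bar Z-Z^*)^2]\le\mathbb E[S_{I^*I^*}]$. This is at most $30V$, by (10) and $\{I^*=i\}\subset E_i$. Since $\sum_i\chi_i\le\Lambda$, Cauchy–Schwarz gives $T_1\le\sqrt{420\cdot30V}\le113\sqrt V$.

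*Second term.* The definition of $E_i$ gives $T_2\le\epsilon=11\sqrt V$.

*Third term.* Let $\eta>0$ and $y_i=\eta M_i-\eta^2\Gamma_i/2$, which is $\mathcal F_n$-measurable. By the cap on $q_i$, Proposition 1(b) and (4),

$$\sum_i\mathbb E[\chi_iy_i]=\sum_i\mathbb E[q_iy_i]\le\sum_i\mathbb E\Big[\frac{h_i^2}{2k}e^{y_i}\Big]\le1.$$

With (10), this gives $\eta T_3\le1+15\eta^2V$. Optimizing $\eta$ yields $T_3\le8\sqrt V$.

*Fourth term.* Cauchy–Schwarz and (11) give $T_4\le\sqrt{30V}\le6\sqrt V$.

*Fifth term.* Now let $y_i=-\eta U_i^0-\eta^2\Gamma_i^0/2$. Since $\chi_i\in[0,1]$, we have $\chi_iy_i\le\chi_i\log k+e^{y_i}/k$. Proposition 1(b) then gives $\sum_i\mathbb E[\chi_iy_i]\le\log(ek)$. Using (12), optimizing $\eta$, and noting $\log(ek)\le k$, we get

$$T_5\le\sqrt{2\log(ek)(14+30\rho k)/P}\le8\sqrt{V'}.$$

Altogether, $\mathbb E[\Delta_t]\le(22+113+11+8+6+8)\sqrt{V'}\le170\sqrt{V'}$. ∎

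## C Proofs of Theorem 3 and the corollaries

### C.1 Proof of Theorem 3

We use Delyon's inequality

$$e^{y-y^2/6}\le1+y+y^2/3\qquad(y\in\mathbb R).$$

To verify it, note that $\log(1+y+y^2/3)-y+y^2/6$ vanishes at $0$. Its derivative is $y^3/(9+9y+3y^2)$, which has the sign of $y$.

For a policy $\pi$, with $i=\pi(x_\ell)$, define

$$\hat Y_\ell=\frac{w_{\ell,i}\mathbf 1(I_\ell=i)R_\ell}{p_{\ell,i}},\qquad Y_\ell=w_{\ell,i}\,r_\theta(i,x_\ell),\qquad Q_\ell=\frac{\nu^2w_{\ell,i}^2}{p_{\ell,i}}.$$

Set all three to zero when $p_{\ell,i}=0$. Given $\theta$ and $\mathcal F_{\ell-1}$, the variable $\hat Y_\ell$ has mean $Y_\ell$ and second moment at most $Q_\ell$. Therefore

$$\mathbb E\big[e^{\eta\hat Y_\ell-\eta^2\hat Y_\ell^2/6}\mid\theta,\mathcal F_{\ell-1}\big]\le1+\eta Y_\ell+\eta^2Q_\ell/3\le e^{\eta Y_\ell+\eta^2Q_\ell/3}.$$

Let $\hat Y=\sum_{\ell\le n}\hat Y_\ell$, $Y=\sum_{\ell\le n}Y_\ell$ and $G=\sum_{\ell\le n}(\hat Y_\ell^2+2Q_\ell)/3$. Iterating the last display shows that $(\hat Y-Y,G)$ is a sub-Gaussian pair for each $\pi$.

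Draw $\pi'$ with a fresh seed from the law of $\pi^*$ given $\mathcal F_n$. Then $D_n=\mathbb E[r_\theta(\pi^*)-r_\theta(\pi')]$. The policies $\pi'$ and $\pi^*$ have the same joint law with the data. In particular, both have positive propensities almost surely, so $r_\theta=b_w+Y$ holds at both.

The functions $\hat Y$ and $G$ depend only on the data, and $\pi^*$ depends only on $\theta$. With (7), this gives

$$\mathbb E[Y(\pi^*)]=\mathbb E[\hat Y(\pi^*)]=\mathbb E[\hat Y(\pi')],\qquad \mathbb E[G(\pi')]=\mathbb E[G(\pi^*)]\le\sum_\ell\mathbb E[Q_\ell(\pi^*)]\le\nu^2\|w\|^2.$$

Consequently,

$$D_n=\mathbb E[b_w(\pi^*)-b_w(\pi')]+\mathbb E[(\hat Y-Y)(\pi')].$$

Apply Lemma 1 to the last term, using $\mathbb H(\pi')=\mathbb H(\pi^*)$. ∎

### C.2 Proofs of the corollaries

*Corollary 1.* Part 1 follows from Theorem 1 and $P_T\ge T/\sigma^2$. For part 2, subtract $1/2$ from all rewards. Apply Theorem 3 with $\nu=1/2$ and $w_{\ell,i}=1/n$, so that $b_w=0$ and $\|w\|^2=k/n$.

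*Corollary 2(1).* For $\Sigma_1=B^2I$, all arms have the same regression weights $u_1,\dots,u_n$. With $z=x_{\rm pop}-\sum_\ell u_\ell x_\ell$, they satisfy $B^2\|z\|^2+\sigma^2\|u\|^2=1/P_n$. Theorem 3 with $\nu^2=(1+\rho)\sigma^2$ gives

$$D_n\le2B\|z\|+\sigma\|u\|\sqrt{2(1+\rho)k\log k}.$$

Apply Cauchy–Schwarz.

*Corollary 2(2).* Take $w_{\ell,i}=\mathcal D_{\rm pop}(x_\ell)/n(x_\ell)$. Then $b_w=0$ and $\|w\|^2=k/n_{\rm eff}$. ∎

## D Proof of Theorem 4

Take $\sigma=1$. Let $g_k$ be the expected maximum of $k$ independent standard normals, so that $g_k/\sqrt{2\log k}\to1$.

**Embedding.** Any jointly Gaussian array of mean rewards fits the linear model with $x_t=e_t$. If its covariance is singular, add an independent $\mathcal N(0,\delta)$ variable to each entry. As $\delta\to0$, the joint law of the original array and the potential rewards converges in total variation, and population rewards converge in $L^2$. Regrets therefore converge uniformly over algorithms. Each $P_n$ also converges. Our constants leave slack, so we may use singular priors. Rescaling the population reward scales regret and $P_n^{-1/2}$ equally.

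**A building block.** Let $v>0$ and $y^2>v/n$. A *block* consists of $n$ mean rewards $A+\varepsilon_1,\dots,A+\varepsilon_n$, with independent $A\sim\mathcal N(0,y^2-v/n)$ and $\varepsilon_\ell\sim\mathcal N(0,v)$. Its average $Y$ is $\mathcal N(0,y^2)$ and has covariance $y^2$ with each term.

If $N$ terms are observed with unit noise, even adaptively, the posterior variance of $Y$ is $y^2(1-\kappa(N))$, where

$$\kappa(N)=\frac{y^2N}{N(y^2-v/n)+1+v}\le\frac{y^2N}{1+v}.\tag{13}$$

Below we take $v<\rho$ and $y^2=O(1/n)$. All mean rewards then have variance below $\rho$ for large $n$.

### D.1 Parts (a) and (b)

Fix $\bar\alpha\in(0,1]$, and set $v=0.99\rho$ and $y^2=k(1+v)/(32\bar\alpha n)$. Since $k\ge32$, we have $y^2>v/n$. Group the arms into $k/2$ pairs, and draw i.i.d. $B_j\sim\mathcal N(0,v)$ for the pairs. The experiment has three phases.

- **Phase I** has $k/4$ periods. Both arms of pair $j$ have mean $B_j$.
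- **Phase II** has $n$ periods. The first arm of pair $j$ follows an independent block with average $Y_j$. The second arm has mean zero.
- **Phase III** has $n^2$ periods, with the same means as Phase I.

An arm's population reward is its Phase II average plus its Phase III average. For pair $j$, these rewards are $B_j+Y_j$ and $B_j$. Estimating them by sample averages shows

$$1/P_T\le1/n+1/n^2,\qquad 1/P_{t-1}\le4/k+y^2\quad\text{for }t\text{ in Phase II}.\tag{14}$$

Call a pair *fresh* if it is not played in Phase I. At least $k/4$ pairs are fresh. Let $\alpha n$ be the expected number of Phase II plays of fresh pairs. We claim that for large $n$, every algorithm with $\alpha\le\bar\alpha$ has

$$\mathbb E[\Delta_{\rm post}]\ge0.013\sqrt{\frac{(1+\rho)k}{\bar\alpha P_T}}.\tag{15}$$

*Reduction to one pair.* Let $J=\arg\max_jB_j$, and let $\gamma>0$ be the gap between the two largest $B_j$. Reveal $B$ to the algorithm after the experiment, which can only help it. Let $\hat Y_j$ be the resulting posterior mean of $Y_j$. The optimal reward is at least $B_J+Y_J^+$. The best posterior mean is at most

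$$B_J+\hat Y_J^++\sum_j(\hat Y_j-\gamma)^+.$$

By Jensen's inequality, $\mathbb E(\hat Y_j-\gamma)^+\le\mathbb E(Y_j-\gamma)^+$. The right side does not depend on the algorithm and is $o(y)$ as $n\to\infty$.

Let $\mathcal E$ be the event that $J$ is fresh. Given $B$ and the data, $Y_J^+-\hat Y_J^+$ has nonnegative mean and $Y_J-\hat Y_J$ has mean zero. Hence

$$\mathbb E[\Delta_{\rm post}]\ge\tfrac12\,\mathbb E\big[\mathbf 1(\mathcal E)\,(|Y_J|-|\hat Y_J|)\big]-o(y).$$

*That pair is poorly measured.* List the pairs in order of first play in Phase I, followed by the fresh pairs in index order. The $B_j$ are i.i.d. in this order, so $\mathbb P(\mathcal E)\ge1/2$. Since $(J,\mathcal E)$ is independent of the blocks, $\mathbb E[\,|Y_J|\mid\mathcal E]=y\sqrt{2/\pi}$.

Given the data through Phase II, the $B_j$ of fresh pairs are exchangeable. Each fresh pair therefore equals $J$ with probability at most $4/k$. If $N_j$ counts the Phase II plays of pair $j$, then $\mathbb E[\mathbf 1(\mathcal E)N_J]\le4\alpha n/k$. By (13),

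$$\mathbb E[\hat Y_J^2\mid\mathcal E]\le\frac{8\alpha ny^4}{k(1+v)}\le\frac{y^2}4.$$

So $\mathbb E[\Delta_{\rm post}]\ge\frac y4\big(\sqrt{2/\pi}-\frac12\big)-o(y)$. This is at least $0.0744\,y$ for large $n$. Together with (14), it proves (15).

*Part (a).* Take $\bar\alpha=1$ in (15).

*Part (b).* Playing a fresh pair in Phase II gives an expected shortfall in $B$ of at least $\sqrt v\,g_{k/4}$. The $Y_j$ change expected regret by $O(y)$. The assumed within-experiment bound and (14) therefore give

$$\alpha\sqrt v\,g_{k/4}\le2C\sqrt{1+\rho}+o(1).$$

Choose $\bar\alpha=\min\{1,\ 3C\sqrt{(1+\rho)/\rho}\,/g_{k/4}\}$. Then $\alpha\le\bar\alpha$ for large $n$. By (15) and the assumed post-experiment bound, $C\ge1/(80\sqrt{\bar\alpha})$. Hence

$$19200\,C^3\ge g_{k/4}\sqrt{\rho/(1+\rho)},$$

which proves (b). ∎

### D.2 Part (c)

Let $T=2n$, $L=n$, $v=\rho(1-1/k)$ and $y^2=k(1+v)/n$. In the first $n$ periods, each arm $i$ follows an independent block, and the block average $Y_i$ is its population reward. All later contexts are zero. Thus $P_{n_T}=P_T\ge n$, and $y\ge\sqrt{(1+v)k/P_T}$.

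By symmetry, DTS plays uniformly in the first $n$ periods. The counts $N_i$ are independent of $\theta$. As $n\to\infty$, we have in probability

$$\kappa(N_i)\to\kappa=\Big(2-\frac v{k(1+v)}\Big)^{-1}.$$

Given the arms played in those periods, the pairs $(Y_i,m_n(i))$ are independent centered Gaussians with

$$\operatorname{Var}(m_n(i))=\operatorname{Cov}(m_n(i),Y_i)=\kappa(N_i)y^2.$$

In particular, $m_n(i)$ has conditional mean $\kappa(N_i)Y_i$ given these arms and $Y_1,\dots,Y_k$. Therefore, as $n\to\infty$,

$$\mathbb E[\Delta_T]/y\to(1-\kappa)g_k,\qquad \mathbb E[\Delta_{\rm post}]/y\to(1-\sqrt\kappa)g_k.$$

Take $n$ large for each $k$ and let $k\to\infty$. Then $\kappa\to1/2$ and $v\to\rho$, which gives both claims. ∎

### D.3 Part (d)

Draw a uniformly random set $S$ of $k/2$ arms and a uniform element $J\in S$. Put

$$S'=S\setminus\{J\},\qquad K=k/2+1,\qquad \epsilon^2=\frac{k\log K}{2T}\le\frac12.$$

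Arm $i$ has mean $\epsilon\mathbf 1(i\in S)$ in the first $T/2$ periods and mean $-\epsilon\mathbf 1(i\in S')$ in the rest. The noise is standard normal, and the two contexts have equal population weight. Then $r_\theta(i)=\frac\epsilon2\mathbf 1(i=J)$ and $n_{\rm eff}=T$. We may take $\nu^2=3/2$.

Given $S$, the first-half data are independent of $J$. The expected number of first-half plays of $J$ is therefore at most $T/k$.

Given $S'$, the arm $J$ is uniform on $K$ values. Consider the reference law of the data in which the first-half means are $\epsilon\mathbf 1(i\in S')$. It does not depend on $J$. Mutual information is at most the average relative entropy to any such law, so the chain rule gives

$$\mathbb I(J;\text{data}\mid S')\le\frac{\epsilon^2}2\cdot\frac Tk=\frac{\log K}4.$$

By Fano's inequality, the deployed arm differs from $J$ with probability at least

$$1-\frac{\mathbb I(J;\text{data}\mid S')+\log2}{\log K}\ge\frac34-\frac{\log2}{\log17}>\frac12.$$

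Thus $\mathbb E[\Delta_{\rm post}]\ge\epsilon/4$. Since $\log K\ge0.8\log k$ for $k\ge32$, this is at least $\frac\nu8\sqrt{k\log k/T}$. ∎
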